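# Blind co-adaptive learning over a countable space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-adaptive learning, a decoder $\mathcal A$ tries to assist an unknown learner $\mathcal B$ without seeing its intentions or its losses. Rabadi (2016) gave a condition under which this beats a fixed decoder, but no algorithm that meets the condition. We give such an algorithm. Suppose that $\mathcal B$ can learn any fixed decoder, can choose to stay silent, and has a normalized loss. Then a single algorithm $\mathcal A$ asymptotically matches the best encoder–decoder pair, and even the best slowly changing sequence of decoders, with no stochastic model of the intentions. If $\mathcal B$ learns a fixed decoder with regret $T^\alpha$, we show that the minimax regret in finite, stationary, mixing problems is $T^{2/(3-\alpha)}$ up to logarithms. We also treat encoders that are constrained by the previous output, and show that neither silence nor normalization can be dropped.

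## 1 Introduction

A patient $\mathcal B$ who uses a brain-computer interface acts on the world only through a decoder $\mathcal A$. The same is true of a person typing into a search engine. With practice, $\mathcal B$ learns to get the most out of whatever decoder is in place, but that decoder may be a poor one. It is hard for $\mathcal A$ to find a better one, because $\mathcal A$ is *blind*: it sees signals, and never learns what $\mathcal B$ wanted or whether the output was any good.

Earlier analyses give $\mathcal A$ more to work with. Merel et al. (2015) assume a known quadratic loss. Isa et al. (2025) reach the optimum of a hidden cost, but their analysis concerns a quadratic cost and a human who responds optimally. Ananthakrishnan et al. (2026) prove regret bounds for assistance games by prescribing the algorithms of both players, who share a reward. Zhang et al. (2025) learn the utilities of arbitrary no-regret agents by paying them. They recover utilities up to terms outside an agent's own control, and such terms can decide which decoder is best. The unsupervised method of Reddy et al. (2022) optimizes a proxy for the loss and is validated by experiment. Rabadi (2016) posed the general blind problem. His condition for beating a fixed decoder involves losses that $\mathcal A$ cannot observe, and it does not tell $\mathcal A$ what to do.

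Here we ask whether a blind algorithm can find the *best* decoder for an unknown learner. We show that it can (Theorem 4), determine the optimal rate (Theorems 7 and 8), and extend the guarantee to encoders constrained by the previous output (Theorem 9). The idea is that $\mathcal A$ occasionally attaches a random lottery over outputs to silence. How often $\mathcal B$ learns to prefer the lottery reveals how much a decoder is worth to it.

Measuring value against a random alternative goes back to Becker et al. (1964). The closest technical work is that of Cesa-Bianchi et al. (2025), who obtain regret of order $T^{2/3}$ for welfare inferred from participation decisions, and Ge et al. (2026), who identify distributions of utilities from anonymous comparisons. Their respondents answer each query afresh. Ours is an arbitrary learner whose mistakes may be systematic, and there is no money in which to measure value.

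### 1.1 Formalization of the learning problem

The output space is $\mathcal Y=\{\bot,1,2,\dots\}$, finite or countable, where $\bot$ means that the device does nothing. The signal space $\mathcal Z$ is an arbitrary measurable space with a distinguished signal $0$, called silence. A *decoder* $h$ maps each signal $z$ to a distribution $h(z)$ on $\mathcal Y$. All objects below are assumed measurable.

The *environment* is a sequence $(y_t,L_t,\mathcal G_t)$. Here $y_t\ne\bot$ is the intention, $L_t:\mathcal Y\to[0,1]$ is the loss, and $\mathcal G_t$ is the set of signal distributions that $\mathcal B$ can produce when it is not silent. The usual case is $L_t=L_{\mathcal B}(\cdot,y_t)$, which we call a *fixed loss*. The set $\mathcal G_t$ may depend on the intention and may drift. The environment is either deterministic or drawn independently of all randomness in the play.

In round $t$, the algorithm $\mathcal A$ keeps its current decoder or installs one. Call the result $h_t$. Then $\mathcal B$ chooses $g_t\in\mathcal G_t\cup\{\delta_0\}$, where $\delta_z$ denotes a point mass. A signal $z_t\sim g_t$ and an output $\hat y_t\sim h_t(z_t)$ are drawn. The learner $\mathcal B$ may use the whole past and the current environment. It is told when a decoder is installed, and it may or may not be shown the decoder. The algorithm $\mathcal A$ uses only past signals and private coins.

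Write $u_t=1-L_t$, and $u_t(a)=\sum_j u_t(j)a(j)$ for a signed measure $a$ on $\mathcal Y$. Set

$$U_t(g,h)=\int u_t(h(z))\,g(dz),\qquad v_t(h)=\sup_{g\in\mathcal G_t\cup\{\delta_0\}}U_t(g,h).$$

Thus $1-v_t(h)$ is the least expected loss that any encoder can achieve through $h$. Given a class $\mathcal H$ of decoders, the regret against $\tilde h_1,\tilde h_2,\ldots\in\mathcal H$ is

$$R_T=\sum_{t=1}^T L_t(\hat y_t)-\sum_{t=1}^T\big(1-v_t(\tilde h_t)\big).$$

We write $R_T(\tilde h)$ when the sequence is constant. The algorithm itself may use decoders outside $\mathcal H$.

### 1.2 Assumptions

Let $e_t=v_t(h_t)-U_t(g_t,h_t)\ge0$ be the shortfall of $\mathcal B$ in round $t$. We make three assumptions.

1. *The loss is normalized:* $L_t(y_t)=0$ and $L_t(\bot)=1$.
2. *Silence is recognizable:* $\mathcal G_t$ is nonempty, and $g(\{0\})=0$ for all $g\in\mathcal G_t$.
3. *$\mathcal B$ can learn a fixed decoder:* there is a function $r(m)=o(m)$ such that, after any history, if any decoder is installed and kept for $m$ rounds, the conditional expectation of $\sum e_t$ over these rounds is at most $r(m)$.

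We may take $1\le r(m)\le m$. Assumption 3 is all that we require of $\mathcal B$. For example, suppose there are finitely many intentions, each with its own fixed loss and finite set $\mathcal G$. A learner that runs a standard anytime bandit algorithm for each intention, restarting at each installation, has $r(m)=O(\sqrt m)$. We return to the first two assumptions in Section 2.4.

### 1.3 Preliminaries

We use the following bound for exponential weights.

**Theorem 1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Given $k,K,\Lambda$, there is a rule that chooses distributions $p_s$ on $\{1,\dots,k\}$ from earlier payoffs such that, for all $V_1,\dots,V_K\in[-\Lambda,\Lambda]^k$,*

$$\max_i\sum_{s=1}^K\big(V_s^i-p_s\cdot V_s\big)\le\Lambda\sqrt{2K\log k}.$$

Next we express $v_t(h)$ in coordinates that $\mathcal A$ can test. Fix a decoder $h$ and an integer $n$. If $\mathcal Y$ is finite, always take $n=|\mathcal Y|-1$. Let $S_t=\sup_{g\in\mathcal G_t}U_t(g,h)$ and $S_t'=u_t(h(0))$, so that $v_t(h)=\max(S_t,S_t')$. Put

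$$N_t=\begin{cases}\sum_{j=1}^nu_t(j)&\text{if }\mathcal Y\text{ is finite},\\[2pt] S_t+S'_t+\sum_{j=1}^nu_t(j)+\sum_{j>n}2^{-j}u_t(j)&\text{otherwise},\end{cases}$$

$$w_t=w_t(h)=\big(S_t,S'_t,u_t(1),\dots,u_t(n)\big)/N_t\in[0,1]^{n+2}.$$

We have $2^{-y_t}\le N_t\le n+3$, and $N_t\ge1$ if $y_t\le n$. Write a point of the cube as $w=(\sigma,\sigma',x)$ with $x\in[0,1]^n$, and define the continuous function

$$f_n(w)=\min\left\{1,\ \frac{\max(\sigma,\sigma')}{\max(x_1,\dots,x_n,1/(n+3))}\right\}.$$

If $y_t\le n$, the largest $x$-coordinate of $w_t$ is $1/N_t$. Hence

$$|f_n(w_t)-v_t(h)|\le 1_{y_t>n}.\tag{1}$$

**Lemma 2.** *For $\|\theta\|_1=1$ and $b\in[-1,1]$ there is a decoder, called a probe, that depends only on $(h,n,\theta,b)$ and has the following property. While it is in use, $\mathcal A$ observes a bit $X_t$ such that*

$$X_t\ne1_{\theta\cdot w_t>b}\quad\Longrightarrow\quad N_t\,|\theta\cdot w_t-b|\le(n+4)\,e_t.$$

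*Proof.* We have $N_t(\theta\cdot w_t-b)=\lambda S_t+u_t(a)$, where the number $\lambda$ and the signed measure $a=a^+-a^-$ depend only on $(h,n,\theta,b)$ and satisfy $|\lambda|+\|a\|_1\le n+4$.

Suppose $\lambda\ge0$. Map each $z\neq0$ to $(\lambda h(z)+a^+)/(n+4)$ and map $0$ to $a^-/(n+4)$, placing any missing mass on $\bot$. Since $u_t(\bot)=0$, the best utility of signaling minus the utility of silence is $N_t(\theta\cdot w_t-b)/(n+4)$. Let $X_t=1_{z_t\ne0}$. If this bit is wrong, then $e_t$ is at least the absolute value of that difference.

If $\lambda<0$, apply the construction to $(-\lambda,-a)$ and let $X_t=1_{z_t=0}$. ∎

A family $\mathcal F$ of functions on the cube has *budget* $M$ if there is a positive measure $\nu$ with $\int(1+2\|\xi\|_1)\,\nu(d\xi)\le M$ such that every $F\in\mathcal F$ has the form

$$F(w)=\operatorname{Re}\int\zeta_F(\xi)e^{i\xi\cdot w}\,\nu(d\xi),\qquad|\zeta_F|\le1.$$

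By the Stone–Weierstrass theorem, every continuous function on the cube is a uniform limit of functions with finite budget. The next lemma is the argument of Barron (1993).

**Lemma 3.** *If $\mathcal F$ has budget $M$, there are constants $c_F$ and random variables $\theta,b,(W_F)_{F\in\mathcal F}$ such that*

$$F(w)=c_F+\mathbb E[W_F1_{\theta\cdot w>b}]$$

*for all $F$ and $w$. Here $|c_F|,|W_F|\le M$, $\|\theta\|_1=1$, and $b$ is uniform on $[-1,1]$ and independent of $\theta$.*

*Proof.* Write $\xi=\rho\theta$ with $\rho=\|\xi\|_1$. Then

$$e^{i\xi\cdot w}=e^{-i\rho}+\int_{-1}^1i\rho e^{i\rho b}1_{\theta\cdot w>b}\,db.$$

Let $Z=\int\rho\,d\nu$. If $Z=0$, every $F$ is constant. Otherwise draw $\xi$ from $\rho\,d\nu/Z$, and take $W_F=2Z\operatorname{Re}(i\zeta_F(\xi)e^{i\rho b})$ and $c_F=\operatorname{Re}\int\zeta_Fe^{-i\rho}d\nu$. ∎

Suppose $\mathcal A$ installs a probe drawn as in Lemma 3. For any $\delta>0$, the event $|\theta\cdot w_t-b|\le\delta$ has probability at most $\delta$. Conditionally on the history before the draw, Lemma 2 therefore gives

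$$\big|\mathbb E[c_F+W_FX_t]-\mathbb EF(w_t)\big|\le M\big(\delta+\Pr[(n+4)e_t>\delta N_t]\big).\tag{2}$$

## 2 Theoretical analysis of blind co-adaptive learning

### 2.1 A universal decoder

**Theorem 4.** *Let $\mathcal H$ be a countable class of decoders, and let $\tau(n)\to0$. There is a blind algorithm $\mathcal A$, depending only on $\mathcal H$ and $\tau$, with the following property. Take any deterministic environment and any learner that satisfy Assumptions 1–3 and*

$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:y_t>n\}\le\tau(n)\quad\text{for all }n.$$

*Then almost surely $\limsup_T R_T/T\le0$, simultaneously for all sequences $(\tilde h_t)$ that take finitely many values in $\mathcal H$ and change $o(T/\log T)$ times by round $T$.*

The tail condition is not needed when $\mathcal Y$ is finite. Note that $\mathcal A$ does not know $r$. Finer approximations of $f_n$ amplify the mistakes of $\mathcal B$ more, and $\mathcal A$ cannot tell when it is safe to use them. We therefore let coarse estimates overrule fine ones, in the spirit of Lepski (1990).

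*Proof.* List $\mathcal H=\{h^1,h^2,\dots\}$, with repetitions if necessary. For each *level* $j\ge1$, choose $n_j$ with $\tau(n_j)\le2^{-j}$. (For finite $\mathcal Y$, take $n_j=n$ and set $\tau=0$ from $n$ on.) Choose $F_j$ within $2^{-j}$ of $f_{n_j}$ on the cube, with finite budget $M_j\ge1$. Set $\Lambda_k=2k^4\max_{j\le k}M_j$ and $K_k=\lceil16k^2\Lambda_k^2\rceil$.

*The algorithm.* Time is divided into epochs. An epoch of *order* $k$ consists of $K_k$ blocks of $k$ rounds. The epoch that starts after round $t$ has the largest order $k$ with $kK_k\le\log t$, or order $1$ if there is none. Thus orders tend to infinity and epochs have length $O(\log t)$. Each epoch also has a level $J\le k$, specified below.

At the start of each block $I$, with probability $1/k$, the algorithm picks $(i,j)\in\{1,\dots,k\}^2$ uniformly and installs a random probe for $h^i$ and $F_j$. Otherwise it installs $h^i$ with $i\sim p_I$. For all $i,j\le k$, define

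$$V_I^i=\sum_{t\in I}v_t(h^i),\qquad \hat V_I^{ij}=kc_{F_j}+k^3\,1_{I\text{ probes }(i,j)}\,W_{F_j}\sum_{t\in I}X_t.$$

Then $|\hat V_I^{ij}|\le\Lambda_k$. The distributions $p_I$ come from Theorem 1, restarted in each epoch and applied to the payoffs $(\hat V_I^{iJ})_{i\le k}$.

For an epoch $E$, let

$$\rho(E)=\max_{i\le k}\sum_{I\subset E}\big(V_I^i-p_I\cdot V_I\big).$$

Define $\hat\rho_j(E)$ in the same way from $\hat V_I^{ij}$, with $\hat\rho_j(E)=0$ for $j>k$. Let $P(t)$ and $\hat P_j(t)$ be the sums of $\rho$ and $\hat\rho_j$ over the epochs completed by round $t$. Put $\epsilon_j=6\cdot2^{-j}$. The epoch that starts after round $t$ has as its level $J$ the least $j\le k$ with $\hat P_j(t)>10\epsilon_jt$, or $J=k$ if there is none. By Theorem 1,

$$\hat\rho_J(E)\le K_k=|E|/k.\tag{3}$$

*Accuracy of a fixed level.* Fix $j$. Let $\delta=2^{-j-1}/M_j$, and choose $n'$ with $\tau(n')\le\delta$. Combining (1), (2), Markov's inequality and Assumption 3 gives

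$$\big|\mathbb E[\hat V_I^{ij}\mid\text{past}]-V_I^i\big|\le\sum_{t\in I}\beta_t,$$

$$\beta_t=2^{-j}+1_{y_t>n_j}+M_j\left(\delta+1_{y_t>n'}+\frac{(n_j+4)2^{n'}r(k)}{k\delta}\right).$$

Since $r(k)/k\to0$, the upper limit of the averages of $\beta_t$ is at most $\epsilon_j/2$.

It follows that $|\hat\rho_j(E)-\rho(E)|\le2\sum_{t\in E}\beta_t+D(E)$ when $j\le k$. Here $D(E)$ is the largest absolute value of $k^2$ martingale sums, each with $K_k$ increments bounded by $4\Lambda_k$. Summing their second moments gives

$$\mathbb E[D(E)\mid\text{past}]\le4k\Lambda_k\sqrt{K_k}\le|E|/k.$$

Also $D(E)\le K_k^2=O(\log^2t)$. By Azuma's inequality and the Borel–Cantelli lemma, the sum of $D(E)$ up to round $T$ is almost surely $o(T)$. So almost surely, for every $j$,

$$\sum_{E\subset[1,T]}|\hat\rho_j(E)-\rho(E)|\le(\epsilon_j+o(1))T.\tag{4}$$

By (3) and (4), any collection of level-$j$ epochs contributes at most $(\epsilon_j+o(1))T$ to $P(T)$.

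*Every level is eventually abandoned.* Suppose that all sufficiently late epochs have level at least $j$, which is true for $j=1$. Fix an epoch boundary $t_0$ after which this holds and all orders exceed $j+1$. Given a later boundary $T$, let $s$ be the start of the last epoch in $[t_0,T]$ whose level exceeds $j+1$. Put $s=t_0$ if there is none.

Either $s=t_0$ or $\hat P_{j+1}(s)\le10\epsilon_{j+1}s$. In both cases (4) gives $P(s)\le(11\epsilon_{j+1}+o(1))T$. All epochs between $s$ and $T$, except possibly the first, have level $j$ or $j+1$. Therefore

$$P(T)\le(12\epsilon_{j+1}+\epsilon_j+o(1))T=(7\epsilon_j+o(1))T.\tag{5}$$

By (4), $\hat P_j(T)\le(8\epsilon_j+o(1))T$, so level $j$ is used only finitely often. By induction, (5) holds for every $j$. Hence $P(T)\le o(T)$.

*Regret.* By Assumption 3, the conditional expected utility collected in block $I$ is at least $p_I\cdot V_I-r(k)-1$. The last term accounts for probing. Another use of Azuma's inequality and Borel–Cantelli shows that, almost surely,

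$$\sum_{t\le T}u_t(\hat y_t)\ge\sum_{I\subset[1,T]}p_I\cdot V_I-o(T).$$

Outside epochs of total length $o(T)$, the comparator is constant on each epoch and belongs to $\{h^1,\dots,h^k\}$. Thus $R_T\le P(T)+o(T)\le o(T)$. ∎

Theorem 4 answers Rabadi's question in this model. If some admissible sequence improves on a fixed decoder $\tilde h$ by $cT$, then $R_T(\tilde h)\le-cT+o(T)$ almost surely. Under drift, this can hold for every fixed decoder at once. If $\mathcal Z$ is finite, we may take $\mathcal H$ to be the finitely supported decoders with rational probabilities. These approximate every decoder uniformly in total variation, so the guarantee then covers all fixed decoders.

### 2.2 The optimal rate

In this section $\mathcal Y=\{\bot,1,\dots,n\}$, the class $\mathcal H$ is finite, and $r(m)\le c_0m^\alpha$ with $c_0\geq1$ and $0\le\alpha<1$. The environment is stationary. Let $\varphi(k)$ bound the total variation distance between the stationary law of one round and the law of round $t+k$ given rounds $1,\dots,t$. We assume that $\Phi=1+2\sum_{k\ge1}\varphi(k)$ is finite, and write $\Gamma=(n+4)c_0+\Phi$. The letter $C$ denotes absolute constants.

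**Lemma 5.** *Hold a probe drawn as in Lemma 3 for $m$ rounds, and let $\bar X_m$ be the average of its bits. Let $q=q(\theta,b)$ be the stationary probability that $\theta\cdot w_t>b$. Conditionally on any earlier history,*

$$\mathbb E(\bar X_m-q)^2\le C\,\Gamma m^{\alpha-1}\log^2(2m).$$

*Proof.* Put $\kappa=\Gamma m^{\alpha-1}\ge1/m$. Consider the frequency, over the $m$ rounds, of an event determined by one round of the environment. Expanding the square shows that its mean squared deviation from its stationary probability is at most $\Phi/m\le\kappa$.

Fix $\theta$ and $\gamma\in(0,1]$. Let $Q$ consist of the quantiles of $\theta\cdot w_t$ at the multiples of $\gamma/2$ in $(0,1)$, so that $1\le|Q|\le2/\gamma$. Let $\delta$ be the distance from $b$ to $Q$. The interval $(b-\delta,b+\delta)$ has stationary probability at most $\gamma/2$. By Lemma 2, a wrong bit requires that $\theta\cdot w_t$ lie in this interval or that $e_t\ge\delta/(n+4)$. Thus

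$$|\bar X_m-q|\le\frac\gamma2+A_1+A_2+\frac{n+4}{m\delta}\sum_te_t,$$

where $A_1$ and $A_2$ are the absolute deviations of two frequencies. Markov's inequality gives

$$\Pr\big[|\bar X_m-q|>\gamma\mid \theta,b\big]\le\frac{72\kappa}{\gamma^2}+\min\Big\{1,\frac{6\kappa}{\gamma\delta}\Big\}.$$

The average of the last term over $b$ is at most

$$|Q|\int_0^2\min\Big\{1,\frac{6\kappa}{\gamma s}\Big\}\,ds\le\frac{12\kappa(1+\log m)}{\gamma^2}.$$

Multiply the resulting tail bound by $2\gamma$ and integrate over $[m^{-1/2},1]$. Smaller values of $\gamma$ contribute at most $1/m$. ∎

We need many probes to average over $(\theta,b)$, and long probes to let $\mathcal B$ learn. The randomized truncation of Rhee and Glynn (2015) gives both for little more than the price of one long probe.

**Lemma 6.** *Let $\mathcal F$ be a finite family with budget $M$, let $m$ be a power of two, and let $\delta\in(0,1)$. In at most $Cm\log(2m)\log(2|\mathcal F|/\delta)$ expected rounds, $\mathcal A$ can estimate the stationary means $\mathbb EF(w_t)$ so that, with probability at least $1-\delta$, all errors are at most*

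$$CM\sqrt\Gamma\,m^{-(1-\alpha)/2}\log^2(2m).\tag{6}$$

*Proof.* In one trial, draw a probe and an independent $\ell\in\{0,\dots,\log_2m\}$ with $\Pr[\ell\ge l]=2^{-l}$. Hold the probe for $2^\ell$ rounds. The expected length is at most $1+\log_2m$. Report $c_F+W_FY$, where

$$Y=\bar X_1+\sum_{l=1}^{\ell}2^l\big(\bar X_{2^l}-\bar X_{2^{l-1}}\big).$$

The learner does not see $\ell$ in advance. So the trial can be coupled to a prefix of an $m$-round run that is independent of $\ell$. Telescoping gives $\mathbb E[W_FY]=\mathbb E[W_F\bar X_m]$. Since $c_F+\mathbb E[W_Fq]$ is the stationary mean of $F$, Lemma 5 bounds the bias by (6). It also gives

$$\|Y\|_2\le1+\sum_{l=1}^{\log_2m}2^{l/2}\,\|\bar X_{2^l}-\bar X_{2^{l-1}}\|_2\le C\sqrt\Gamma\,m^{\alpha/2}\log^2(2m).$$

Both bounds hold conditionally on earlier trials. By orthogonality of martingale differences, the average of $m$ trials has root mean square error at most (6). Its error is at most twice that with conditional probability at least $3/4$. Take the median of $C\log(2|\mathcal F|/\delta)$ such averages, and apply Azuma's inequality and a union bound. ∎

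**Theorem 7.** *For $T\ge2$ there is a blind algorithm, depending on $\mathcal H$, $\alpha$ and $T$, such that*

$$\max_{\tilde h\in\mathcal H}\mathbb E R_T(\tilde h)\le A\,|\mathcal H|^{\frac{1-\alpha}{3-\alpha}}\,T^{\frac2{3-\alpha}},$$

*where $A=C(n,c_0,\Phi)\log^{n+4}T$. For fixed but unknown losses, there is one with $A=C(c_0,\Phi)\,n^7\log^5T$.*

*Proof.* We may assume $|\mathcal H|\le T$. Let $m$ be a power of two within a factor of two of $(T/|\mathcal H|)^{2/(3-\alpha)}$. The algorithm estimates $V(h)=\mathbb Ev_t(h)$ for every $h\in\mathcal H$, and then keeps the decoder with the highest estimate. If estimation takes $T_1$ rounds, and all errors are at most $\eta$ with probability at least $1-2/T$, then

$$\mathbb ER_T(\tilde h)\le\mathbb ET_1+2\eta T+r(T)+\Phi+2.\tag{7}$$

Both $|\mathcal H|m$ and $Tm^{-(1-\alpha)/2}$ have the order claimed, and $\alpha\le2/(3-\alpha)$. It remains to apply Lemma 6 with a small budget.

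*A Fourier bound.* Let $\psi$ be smooth and compactly supported on $\mathbb R^d$, and let $P$ be a product of intervals. Integrating by parts once in each variable with $|\xi_k|\ge1$ gives

$$|\widehat{\psi1_P}(\xi)|\le C_\psi\prod_{k=1}^d(1+|\xi_k|)^{-1},\tag{8}$$

where $C_\psi$ depends only on $d$ and on bounds for the support and $C^d$ norm of $\psi$.

Suppose $F$ is Lipschitz, and that $F$ and its first partial derivatives are almost everywhere finite sums of such terms, each after an invertible linear change of variables. Then (8) bounds $(1+\|\xi\|_1)|\hat F(\xi)|$. Convolution with a Gaussian of width $1/T$ changes $F$ by $O(1/T)$. By Fourier inversion, the result has budget $O(\log^dT)$. If the constants and changes of variables are common to a family, the whole family has this budget.

*General losses.* On the possible values of $w_t$, the function $f_n$ agrees with $\chi(w)\max(\sigma,\sigma')\,\iota(\max_jx_j)$. Here $\chi$ is a smooth cutoff equal to $1$ on the cube, and $\iota$ is smooth with $\iota(s)=1/s$ on $[1/n,1]$. Split according to where the two maxima are attained. Each piece is a product of intervals in the coordinates $(\sigma-\sigma',\sigma',x_j,(x_j-x_k)_{k\ne j})$. After smoothing, the budget is $O_n(\log^{n+2}T)$. Lemma 6 with $\delta=1/(|\mathcal H|T)$, together with (7), proves the first claim.

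*Fixed losses.* We use random projections of measures with few atoms, an idea also used by Doss et al. (2023). The $x$-part of $w_t$ is now a point $x^{y_t}$ of the simplex that depends only on $y_t$. Hence $V(h)=\int\phi\,d\mu$, where

$$\phi(x)=\frac1{\max_jx_j},\qquad\mu=\sum_{y=1}^n\mathbb E\big[1_{y_t=y}\,v_t(h)/N_t\big]\,\delta_{x^y}.$$

On the simplex, $\phi$ is at most $n$ and is $n^2$-Lipschitz for $\|\cdot\|_\infty$.

Let $\mathcal N$ be the set of subprobability measures on the simplex with at most $n$ atoms, whose masses and coordinates are multiples of $1/T$. Draw $K=\lceil\log_2(|\mathcal N||\mathcal H|T)\rceil=O(n^2\log T)$ independent directions $a$ uniformly from $[-1,1]^n$. For any vector $x$, we have $\Pr[|a\cdot x|<\gamma\|x\|_\infty]\le\gamma$. So for a given $\mu'\in\mathcal N$, each direction satisfies

$$|a\cdot(x-x')|\ge\frac{\|x-x'\|_\infty}{4n^2}\quad\text{for all atoms }x,x'\text{ of }\mu+\mu'\tag{9}$$

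with probability at least $1/2$. With probability at least $1-1/(|\mathcal H|T)$, every $\mu'\in\mathcal N$ has such a direction among those drawn.

For each direction, consider the functions $\max(\sigma,\sigma')(a\cdot x-\beta)_+$, where $\beta$ ranges over the multiples of $1/T$ in $[-2,1]$. Their means are $\int(a\cdot x-\beta)_+\,d\mu$. They depend only on the three variables $(\sigma-\sigma',\sigma',a\cdot x)$. After a cutoff in these variables, (8) applies uniformly in $\beta$. Returning to the coordinates $w$ multiplies $\|\xi\|_1$ by at most $n+2$, so the smoothed family has budget $O(n\log^3T)$. Lemma 6 with $\delta=1/(K|\mathcal H|T)$ estimates all these means with error

$$\eta_0=O\big(n\sqrt\Gamma\,m^{-(1-\alpha)/2}\log^5T\big).$$

Choose $\mu'\in\mathcal N$ to minimize the largest discrepancy from the estimates, and report $\int\phi\,d\mu'$. Comparison with a rounding of $\mu$ shows that

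$$\Big|\int(a\cdot x-\beta)_+\,d(\mu-\mu')\Big|\le2\eta_0+O(n/T)$$

for every drawn $a$ and every real $\beta\in[-2,1]$.

Take $a$ satisfying (9). On the atoms of $\mu+\mu'$, the function $\phi$ equals a piecewise linear function of $a\cdot x$ with at most $2n$ knots and slopes at most $4n^4$ in absolute value. Since $1=(s+2)_+-(s+1)_+$ on $[-1,1]$, this function is a combination of the ramps $(a\cdot x-\beta)_+$ whose coefficients have absolute sum $O(n^5)$. The error in $V(h)$ is therefore $O(n^5\eta_0+n^6/T)$. Finally, $\mathbb ET_1=O(|\mathcal H|Km\log T\log(nT))$, and (7) proves the second claim. ∎

The exponent of $T$ in the first claim cannot be improved.

**Theorem 8.** *Let $0\le\alpha<1$, $n=3$ and $\mathcal Z=\{0,1\}$. There are a class $\mathcal H$ of three decoders and a constant $c>0$ with the following property. For all large $T$ and every blind algorithm, some i.i.d. environment and some learner satisfying Assumptions 1–3 with $r(m)=m^\alpha$ give*

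$$\max_{\tilde h\in\mathcal H}\mathbb ER_T(\tilde h)\ge c\,T^{2/(3-\alpha)}.$$

*Proof.* Let $\mathcal G_t=\{\delta_1\}$, so that a decoder is a pair of lotteries $(p_0,p_1)$ from which $\mathcal B$ picks one. Outputs are indexed modulo $3$. Let $\mathcal H$ consist of $h^k=(\delta_{k+1},\delta_{k+2})$ for $k=1,2,3$. Put $\epsilon=T^{-(1-\alpha)/(3-\alpha)}$, and take $T$ large enough that $\epsilon\le1/20$.

In environment $0$, each round draws $y$ uniformly from $\{1,2,3\}$ and, independently, $s$ uniformly from $[1/4,3/4]$. The utilities are $u(y)=1$, $u(y+1)=s$ and $u(y+2)=0$. In environment $k\in\{1,2,3\}$, replace $s$ by $s+\epsilon$ whenever $y=k$. Let $V_k(h)$ be the mean of $v_t(h)$ in environment $k$.

Among deterministic decoders, the six pairs of distinct outputs in $\{1,2,3\}$ have $V_0=5/6$, and the others have $V_0\le1/2$. By Jensen's inequality, $V_0\le5/6$, and equality requires $p_0$ and $p_1$ to have disjoint supports in $\{1,2,3\}$. If such lotteries are not both point masses, they are $\delta_{y+1}$ and $\lambda\delta_y+(1-\lambda)\delta_{y+2}$ for some $y$ and $0<\lambda<1$. Jensen's inequality is then strict, since $\max(s,\lambda)<\lambda+(1-\lambda)s$. So the six pairs are the only maximizers.

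Call a decoder *safe* if its two lotteries are within total variation $1/20$ of one of these pairs. By compactness, unsafe decoders have $V_0\le5/6-c_1$ for some $c_1>0$. Distinct outputs in $\{1,2,3\}$ differ in utility by at least $1/5$, so the shift never changes the best signal under a safe decoder.

Let $\Delta_k(h)=V_k(h^k)-V_k(h)$. We have $V_k(h^k)=5/6+\epsilon/3$ and $V_k\le V_0+\epsilon/3$. Thus $\Delta_k\ge0$, and $\Delta_k\ge c_1$ for unsafe decoders. If $h$ is safe and its pair contains $k$, then $V_k(h)\le V_0(h)+\epsilon/60$. For large $T$ it follows that

$$\Delta_1(h)+\Delta_2(h)+\Delta_3(h)\ge\epsilon/2\quad\text{for every }h.\tag{10}$$

Our learners are shown the decoder. In environment $0$, the learner responds optimally. In environment $k$, it responds as though there were no shift until it has faced $m_0=\lfloor\epsilon^{-2/(1-\alpha)}\rfloor$ unsafe rounds, and optimally afterwards.

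The difference $u(p_1)-u(p_0)$ is affine in $s$, with slope at most $1$ in absolute value. Ignoring the shift costs at most $\epsilon$, and it costs something only if $y=k$ and this function has an isolated zero in $[s,s+\epsilon]$. So the expected cost is at most $\epsilon^2$ per unsafe round. Over any $m$ rounds it is at most $\epsilon^2\min(m,m_0)\le m^\alpha$, which verifies Assumption 3.

Couple the four environments by using the same draws and coins. Let $\mathcal E$ be the event that $\mathcal A$ plays at most $m_0$ unsafe rounds in environment $0$. On $\mathcal E$, the signals and decoders are identical in all four environments. If $\Pr[\mathcal E]\le1/2$, the expected regret in environment $0$ is at least $c_1m_0/2$. Otherwise (10) shows that in some environment $k$ the expected regret against $h^k$ is at least $\epsilon T/12$. Both bounds have order $T^{2/(3-\alpha)}$. ∎

For learners with the usual $\sqrt T$ regret, the minimax regret of blind co-adaptation is thus $T^{4/5}$ up to logarithms.

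### 2.3 Encoders constrained by the previous output

So far, past outputs may influence what $\mathcal B$ chooses, but not what it is able to choose. In Rabadi's closed loop the encoder takes $\hat y_{t-1}$ as its input, so the available signals may depend on it. The comparator then follows its own trajectory of outputs.

To model this, let $\mathcal B$ choose from $\mathcal G_t(\hat y_{t-1})\cup\{\delta_0\}$. Let $\mathcal Y$ and $\mathcal H$ be finite, and let the rounds $(y_t,L_t,(\mathcal G_t(y))_{y\in\mathcal Y})$ be i.i.d. and satisfy Assumptions 1 and 2. Let $J_m(h,y)$ be the supremum of the expected utility that a causal encoder can collect through $h$ in $m$ rounds, starting from output $y$. Assumption 3 now reads as follows: if $h$ is installed after output $y$ and kept for $m$ rounds, then $\mathcal B$ collects conditional expected utility at least $J_m(h,y)-r(m)$.

**Theorem 9.** *For every $r(m)=o(m)$ and $\epsilon>0$ there are a blind algorithm and a number $T_0$ such that, for all such environments and learners and all $T\ge T_0$,*

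$$\mathbb E\sum_{t=1}^Tu_t(\hat y_t)\ge\max_{\tilde h\in\mathcal H,\ y\in\mathcal Y}J_T(\tilde h,y)-\epsilon T.$$

*Proof.* *Probing at a given output.* Fix $y$, and define $v_t$ and $w_t$ using $\mathcal G_t(y)$. In place of a probe $\pi$, install $(1-\lambda)\delta_y+\lambda\pi$ for $m$ rounds, where $\lambda=\sqrt{r(m)/m}$. Put $e_t=v_t(\pi)-U_t(g_t,\pi)$ if $\hat y_{t-1}=y$, and $e_t=1$ otherwise. The implication in Lemma 2 holds in both cases, and so does (2).

The expected utility of a round is $(1-\lambda)\mathbb Eu_t(y)+\lambda\mathbb EU_t(g_t,\pi)$, and the encoder has no influence on the first term. For any encoder, the expected number of rounds with $\hat y_{t-1}\ne y$ is at most $1+\lambda m$. A greedy encoder obtains, up to an arbitrarily small error,

$$U_t\ge v_t(\pi)-1_{\hat y_{t-1}\ne y},$$

while $\mathcal B$ obtains

$$U_t\le v_t(\pi)-e_t+2\cdot1_{\hat y_{t-1}\ne y}.$$

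Comparing the two gives

$$\sum_t\mathbb Ee_t\le r(m)/\lambda+3\lambda m+3=o(m).$$

By (2), the bias of $c_F+W_F\bar X_m$ tends to zero as $m\to\infty$. Now average repeated trials and use uniform approximation. This lets $\mathcal A$ estimate $\mathbb EF(w_t(h))$, for any continuous $F$ and any decoder $h$, to any accuracy and confidence. The number of rounds does not depend on $h$, the environment or the learner.

*Estimating the Bellman operator.* Fix $h\in\mathcal H$, an integer $K$ and $\eta>0$. For $c\in[0,K]^{\mathcal Y}$, let

$$B_t(y)=\sup_{g\in\mathcal G_t(y)\cup\{\delta_0\}}\int(u_t+c)(h(z))\,g(dz),\qquad(Qc)(y)=\mathbb EB_t(y).$$

For $s\in[0,1]$, define the decoder

$$h_s(z)=\frac{h(z)+s\,c(h(z))\sum_{j=1}^n\delta_j}{1+nK},$$

with the missing mass on $\bot$. Then $(1+nK)\,u_t(h_s(z))=(u_t+sN_tc)(h(z))$. Hence

$$|(1+nK)\,v_t(h_s)-B_t(y)|\le nK\,|s-1/N_t|.$$

Let $(\psi_s)$ be the piecewise linear partition of unity on a grid of $[0,1]$ with mesh at most $\eta/(2nK)$. Then

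$$\sum_s(1+nK)\,\psi_s(1/N_t)\,v_t(h_s)$$

is within $\eta/2$ of $B_t(y)$. Each summand is a known continuous function of $w_t(h_s)$, because $1/N_t=\max_jx_j$ and $v_t(h_s)=f_n(w_t(h_s))$. So $\mathcal A$ can estimate $Qc$ to within $\eta$, with any confidence, in a number of rounds that does not depend on $c$.

*Planning.* We have $J_K(h,\cdot)=Q^K0$, and $Q$ is $1$-Lipschitz in the supremum norm. Iterate the estimate $K$ times for each $h$, clipping to $[0,K]$. After a fixed number $T_1$ of rounds, with probability at least $1-\eta$, all values $J_K(h,y)$ are known to within $K\eta$.

Choose the pair $(h,y)$ with the highest estimate. Then repeat the following cycle: output $y$ for one round, and install $h$ for $K$ rounds. Write $J^*=\max_{h,y}J_K(h,y)\le K$. When the estimates are accurate, each cycle yields at least $J^*-2K\eta-r(K)$ in expectation. On the other hand, $J_T(\tilde h,y)\le\lceil T/K\rceil J^*$. The total shortfall is at most

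$$\Big(3\eta+\frac{r(K)+1}{K}\Big)T+O(T_1+K).$$

Take $K$ large, then $\eta$ small, then $T_0$ large. ∎

### 2.4 The role of the assumptions

**Proposition 10.** *Remove any one of the following: the option of silence, the condition $L_t(y_t)=0$, or the output $\bot$. Then every blind algorithm has worst-case expected regret at least $T/9$ against the best fixed decoder, even for i.i.d. environments and learners with $e_t=0$.*

*Proof.* In each case we give environments in which the signals have the same law under every decoder. The decoders chosen by $\mathcal A$ then also have the same law, so it suffices to average over the environments.

*No silence.* Take two equally likely intentions and the 0–1 loss. Let the only available signal be $y_t$ in one environment and $3-y_t$ in the other. The best decoder has utility $1$, while any given decoder averages at most $1/2$.

In the other two cases, $\mathcal B$ chooses between two lotteries $(p_0,p_1)$ and breaks ties with a fair coin. The environments are indexed by $k\in\{1,2,3\}$.

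*No common scale.* Let $y_t$ be uniform on $\{1,2,3\}$. The intended output has utility $1/2$ if $y_t=k$ and $1$ otherwise, and all other outputs have utility $0$. The choices of $\mathcal B$ do not depend on $k$. The best decoder has utility $2/3$, while any given decoder averages at most $5/9$.

*No known worst output.* This is a version of the antipodal example of Ge et al. (2026). On the outputs $\{1,2,3\}$, let $u_t$ be the indicator of $k$ or of its complement, with equal probability. The signal is always a fair coin. A decoder has utility $\frac12+\frac12|p_0(k)-p_1(k)|$. The maximum is $1$, while the average over $k$ is at most $5/6$. ∎

## 3 Conclusion

A decoder can become asymptotically optimal for an unknown learner without labels, rewards or payments. It is enough that the learner can master a fixed decoder, can stay silent, and has a normalized loss. In finite, stationary, mixing problems, a learner with regret $T^\alpha$ leads to a minimax regret of $T^{2/(3-\alpha)}$ up to logarithms.

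The results have limits. Our bounds count rounds of interaction rather than computation, and intentions are not allowed to react to outputs. The lower bound uses losses that vary from round to round, so a faster rate may be possible for a fixed loss on a fixed finite space. Theorem 9 requires independent rounds and a known bound $r$, and we have not determined its optimal rate.
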